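# Sparse Choice Models without Signatures: Polynomial-Time List Recovery from Noisy Assortment Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice model is sparse if its customers follow at most $K$ rankings of $N$ products. Known polynomial-time methods for recovering such a model from sales require exact data or special rankings. We consider arbitrary rankings, arbitrary weights and noisy data, for a seller who chooses assortments adaptively.

Sales identify a ranking only through its prefixes, the sets of products placed above a given product. We give a procedure that lists fewer than $2K$ prefixes per product, including every prefix of mass above $\tau$. Its running time and number of customers are polynomial in $N$, $K$ and $1/\tau$, and it never offers more than $2\log_2K+5$ products.

The lists yield, in polynomial time, a sparse model that predicts revenues on all but a prescribed fraction of the assortments drawn from any distribution. Polynomially many customers also suffice for all assortments at once, with an additional search of $N4^K$ cases. These results extend to mixtures of polynomially many Mallows models with dispersion bounded away from one. The masses of the prefixes can be recovered at cost $\mathrm{poly}(N,1/\varepsilon)K^{O(\log K)}$. Adaptivity and assortments of logarithmic size are both necessary for the prediction guarantee on all assortments.

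## 1. Introduction

A seller who wants to predict the revenue of an untried assortment needs a model of how customers substitute between products. Farias, Jagabathula and Shah (2013), henceforth FJS, proposed using an arbitrary distribution over rankings, and measuring its complexity by the number $K$ of rankings in its support. The attraction is that a population with few customer types ought to be learnable from little data, whatever those types are.

FJS established this under two conditions. Each type must have a *signature*, an entry of the data to which no other type contributes. The weights must also be linearly independent over small integers, so that an exact sales rate reveals the types that make it up. The first condition restricts the rankings. The second is useful only when rates are known precisely enough to distinguish exponentially many subset sums.

Letting the seller experiment does not obviously help. With exact sales rates, the seller can find the types one at a time, subtracting those already found. With estimated rates, each subtraction passes its error to the next, and the errors can grow exponentially. Susan et al. (2022) identified this obstacle and asked whether efficient active learning can succeed with polynomially much data. They proved that it can when the frequent rankings are uniformly random.

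We treat arbitrary rankings, and we avoid subtraction altogether. The procedure keeps a short list of candidates and discards one only when the data prove that its mass is small. A determinant inequality shows that among any $2K$ candidates, at least one can be discarded. The list therefore stays short, and the required precision is the same at every stage.

### 1.1. Contributions

- **Recovery.** We list all heavy prefixes of any $K$-sparse model in polynomial time, from noisy sales on assortments of size $O(\log K)$ (Theorem 1). No signature, genericity, separation or minimum weight is assumed. The lists may contain spurious entries, but they omit no heavy prefix of any model consistent with the data, sparse or not.

- **Revenue predictions.** The lists reduce model fitting to a small network-flow program. We obtain a predictor that answers any sequence of revenue queries, each in polynomial time, and needs new sales data for at most $8NK^3$ of them (Theorem 2). Every answer is close to both the worst-case estimate of FJS and its best-case counterpart. The result also covers Mallows mixtures with bounded dispersion, at a cost polynomial in the number of components (Proposition 1).

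- **Limits of identification.** We recover the masses of the prefixes at quasi-polynomial cost (Theorem 3). We do not obtain a polynomial bound for this task. Such a bound would imply a polynomial bound on the Möbius function of every finite lattice. We also show that a design fixed in advance needs $\binom{N-2}{\log_2K}$ assortments to predict all choice probabilities within less than $1/(2K)$ (Theorem 4).

### 1.2. Relevant Literature

Recovery through signatures is due to Jagabathula and Shah (2011) and FJS. Farias et al. (2010) allow noise in first-order marginals, retain the signature condition, and use time $\exp(\Theta(K\log N))$. These papers take the data as given.

With adaptive queries and exact answers, Chierichetti et al. (2018) learn $K$-sparse models from $O(NK)$ queries. Chakrabarty and Huang (2015) prove a similar result for coverage functions. The closest work is that of Susan et al. (2022), who estimate prefixes and their masses from sampled choices. Their algorithm is correct for arbitrary frequent rankings, but its efficiency depends on certain set covers being of logarithmic size. Without sparsity, Chierichetti et al. (2024) show that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient for constant prediction error.

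For Mallows mixtures, Liu and Moitra (2018) and Mao and Wu (2022) recover parameters from sampled rankings, with polynomial bounds for a fixed number of components. Our data are single purchases, and our conclusion concerns predictions rather than parameters.

Several ingredients are borrowed.

- Extending and pruning a list one coordinate at a time goes back to Goldreich and Levin (1989), and is standard in population recovery (Dvir et al. 2012).
- Our triangular system of tests is a basic form of the partial identifiers of Wigderson and Yehudayoff (2016), who also obtain error amplification of the order in Lemma 3. The polynomial algorithm of De et al. (2016) for noisy population recovery uses noisy copies of entire vectors, which a seller does not observe.
- Bounding an atom by the integral of a square is classical in the moment problem (Akhiezer 1965).
- Determinants of the kind used here appear in Wilf (1968) and Lindström (1969).
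- The basis exchange in Theorem 2 is that of Awerbuch and Kleinberg (2008).

The new step is Lemma 2, which limits the number of candidates that can survive at a fixed polynomial precision.

## 2. The Choice Model and the Data

The products are $\mathcal N=\{0,1,\dots,N-1\}$, with $N\ge3$. Product $0$ is the no-purchase option and belongs to every assortment $\mathcal M$. A customer with ranking $\sigma$ chooses the $j\in\mathcal M$ that minimizes $\sigma(j)$.

### 2.1. Choice Model

A choice model is a distribution $\lambda$ over rankings. We write $\lambda^j(\mathcal M)$ for the probability that $j$ is chosen from $\mathcal M$. For prices $p_j\in[0,p_{\max}]$, the revenue is $R_\lambda(\mathcal M)=\sum_{j\in\mathcal M}p_j\lambda^j(\mathcal M)$.

For $j\in\mathcal N$ and $P\subseteq\mathcal N\setminus\{0,j\}$, define the *prefix mass*
$$x_j^\lambda(P)=\lambda\big\{\sigma:\ \{i:\sigma(i)<\sigma(j)\}=P\big\}.$$
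Each $x_j^\lambda$ is a nonnegative measure of total mass at most one, and
$$\lambda^j(\mathcal M)=\sum_{P:\,P\cap\mathcal M=\emptyset}x_j^\lambda(P)\qquad(j\in\mathcal M).\tag{1}$$
Inclusion–exclusion inverts (1). The prefix masses are therefore exactly what unlimited sales data identify (Block and Marschak 1960, Falmagne 1978). In general, the rankings themselves are not identified.

The *steps* of a ranking are the pairs $(P,j)$ in which $j$ is ranked at or above $0$ and $P$ is the set of products above $j$.

**Definition.** A model is *$(K,\eta)$-narrow* if, for each $j$, there are at most $K$ sets that carry all but $\eta$ of the mass of $x_j^\lambda$.

Every $K$-sparse model is $(K,0)$-narrow. If all but a fraction $\eta$ of the customers follow $K$ rankings, the model is $(K,\eta)$-narrow. A narrow model may also have full support, as Proposition 1 shows.

### 2.2. Data

An *estimate of tolerance $\delta$* is a number $\hat y$ intended to lie within $\delta$ of a specified $\lambda^j(\mathcal M)$. A model $\mu$ is *consistent* if $|\mu^j(\mathcal M)-\hat y|\le\delta$ for every estimate collected.

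The seller obtains an estimate by offering $\mathcal M$ to fresh, independent customers. Suppose a procedure requests at most $n$ estimates, possibly adaptively, and uses $\lceil\ln(2n/\xi)/(2\delta^2)\rceil$ customers for each. By Hoeffding's inequality, the true model is then consistent with probability at least $1-\xi$. Our guarantees need only this event, so they also allow adversarial errors within the tolerance. Numerical inputs are rational, and running times are polynomial in their length.

## 3. Finding the Prefixes

Fix a product $j$. A *cell* is a family of prefixes of the form
$$Q=\{P:\ A\subseteq P,\ B\cap P=\emptyset\},$$
where $A$ and $B$ are disjoint subsets of $\mathcal N\setminus\{0,j\}$. Its *order* is $|A|+|B|$. By (1),
$$x_j^\lambda(Q)=\sum_{C\subseteq A}(-1)^{|C|}\,\lambda^j\big(B\cup C\cup\{0,j\}\big).\tag{2}$$
The intersection of two cells is a cell or is empty. Its mass can therefore be estimated from small assortments whenever the two orders are small.

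**Lemma 1.** *Any $m$ distinct subsets of a set $E\subseteq\mathcal N\setminus\{0,j\}$ can be ordered as $a_1,\dots,a_m$ and assigned cells $Q_1,\dots,Q_m$ such that $a_i\in Q_i$ and $a_l\notin Q_i$ for $l>i$. Each cell has order at most $\log_2m$ and involves only products in $E$. The construction takes polynomial time.*

The procedure takes an integer $K\ge1$ and a threshold $\tau\in(0,1]$. Put
$$\gamma=\frac{\tau^2}{8},\qquad \delta=\frac{\tau^2}{1024K^3}.$$

---

**Screening Algorithm.** For each $j\in\mathcal N$, enumerate $\mathcal N\setminus\{0,j\}$ as $i_1,\dots,i_n$ and start from $L=\{\emptyset\}$. For $t=1,\dots,n$, as long as $L$ is nonempty:

1. Form the candidates $L\cup\{a\cup\{i_t\}:a\in L\}$. Apply Lemma 1 with $E=\{i_1,\dots,i_t\}$ to obtain $a_1,\dots,a_m$ and $Q_1,\dots,Q_m$.
2. Estimate each $x_j^\lambda(Q_i\cap Q_l)$ through (2), using estimates of tolerance $\delta$. Collect the results in a symmetric matrix $\hat G$ and set $H=\hat G+\gamma I$. Reject if $H$ is not positive definite.
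3. For a candidate $a$, let $\phi(a)=(\mathbf 1[a\in Q_i])_{i\le m}$ and
$$r(a)=\frac1{\phi(a)^\top H^{-1}\phi(a)}.$$
4. Replace $L$ by the set of candidates with $r(a)>\tau$. Reject if $|L|\ge2K$.

Return the final list as $L_j$.

---

**Theorem 1.** *The screening algorithm runs in polynomial time. It requests at most $256N^2K^4$ estimates of tolerance $\delta$, on assortments with at most $2\log_2K+5$ products other than $0$. Moreover:*

1. *If some $(K,\tau^2/8)$-narrow model is consistent, the algorithm does not reject, and so returns lists with $|L_j|<2K$.*
2. *Whenever lists are returned, every consistent model $\mu$ satisfies $x_j^\mu(P)\le\tau$ for all $j$ and all $P\notin L_j$. The rankings having a step $(P,j)$ with $P\notin L_j$ have total $\mu$-probability at most $4KN^2\tau$.*

In particular, take any $K$-sparse population. With probability at least $1-\xi$, a total of $O(N^2K^{10}\tau^{-4}\log(NK/\xi))$ customers suffices to list every step of every type whose weight exceeds $\tau$.

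The proof is in Appendix A, and the idea is as follows. The number $r(a)$ bounds the mass of candidate $a$ from above, regardless of which candidates were discarded earlier. If $2K$ candidates all had $r(a)>\tau$, Lemma 1 would force the corresponding principal minor of $H$ to exceed $\tau^{2K}$. But $H$ is close to a matrix of rank $K$, which makes that minor smaller.

The argument uses only that $x_j^\lambda$ is a nonnegative measure on binary vectors whose cells can be measured. It applies equally to the vector of all pairwise comparisons made by a ranking. Suppose one can estimate the fraction of customers satisfying any chosen group of at most $2\log_2(4K)$ comparisons. For a $K$-sparse model, the same algorithm then lists fewer than $2K$ complete rankings, among them every ranking of weight above $\tau$.

## 4. Revenue Estimates

The lists define an acyclic network, part of the one used by Fiorini (2004) to represent choice models. For $j\ne0$ and $P\in L_j$, it has an arc from $P$ to $P\cup\{j\}$. For $P\in L_0$, it has an arc from $P$ to a sink. There are fewer than $2KN$ arcs.

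A path from $\emptyset$ to the sink specifies a ranking down to the no-purchase option. Unit flows in the network are thus exactly the prefix masses of models that use only listed steps. Fitting such a model is a linear program of polynomial size.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\tau=\varepsilon/(68K^2N^3)$. Suppose that $\lambda$ is $(K,\tau^2/8)$-narrow and is consistent with all estimates. After screening, one can maintain a model $\hat\lambda$ with at most $2KN$ rankings and process any sequence of query assortments, each in polynomial time, with the following guarantees.*

1. *After a query $\mathcal M$ is processed, every consistent model $\mu$ satisfies*
$$\sum_{j\in\mathcal M}\big|\hat\lambda^j(\mathcal M)-\mu^j(\mathcal M)\big|\le\varepsilon.\tag{3}$$
2. *At most $8NK^3$ queries require new data. These data are estimates of tolerance $4KN^2\tau$ on the query assortment itself. The model $\hat\lambda$ changes only at these queries.*

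The worst-case estimate of FJS for interval data is the minimum of $R_\mu(\mathcal M)$ over all consistent $\mu$. By (3), this minimum, the corresponding maximum and the true revenue all lie within $\varepsilon p_{\max}$ of $R_{\hat\lambda}(\mathcal M)$. This holds for all prices at once. No program over $N!$ rankings has to be solved.

**Corollary 1.** *Let $\lambda$ be narrow as in Theorem 2, and let $\alpha,\xi\in(0,1)$.*

1. *Given samples from any distribution over assortments, one can find a model with at most $2KN$ rankings that satisfies (3) on all but an $\alpha$ fraction of that distribution. Time and customers are polynomial in $N,K,1/\varepsilon,1/\alpha$ and $\log(1/\xi)$.*
2. *One can find such a model satisfying (3) on every assortment. The number of customers is polynomial in $N,K,1/\varepsilon$ and $\log(1/\xi)$. The time is $4^K$ times such a polynomial.*

*In each case, with probability at least $1-2\xi$, the conclusion holds and $\lambda$ is among the consistent models.*

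Unlike screening, these procedures may test large assortments.

Real customers seldom follow their type exactly. A Mallows model with dispersion $\varphi\in(0,1)$ gives a ranking probability proportional to $\varphi^{d}$, where $d$ is the number of pairs on which it disagrees with a central ranking.

**Proposition 1.** *Fix $\varphi<1$ and put $C=\prod_{i\ge1}(1-\varphi^{i/6})^{-2}$. Every mixture of $k$ Mallows models with dispersions at most $\varphi$ is $(K,(kC)^6K^{-5})$-narrow for every $K$.*

Consequently, Theorem 2 and Corollary 1 apply to these mixtures with $K=O_\varphi(k^6N^6/\varepsilon^2)$. The centers and mixing weights are arbitrary.

## 5. The Limits of Identification

Accurate predictions do not require accurate prefix masses, because quite different masses may produce nearly the same sales. The masses can be recovered if we screen at a higher precision.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, and put*
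$$\kappa=(2K)^{\frac32(1+\ln 2K)},\qquad \tau=\frac{\varepsilon}{40K^2N^3\kappa}.$$
*Suppose that $\lambda$ is $(K,\tau^2/8)$-narrow and consistent. From the screening data alone, one can compute a model $\hat\lambda$ with at most $2KN$ rankings such that*
$$\sum_j\sum_P\big|x_j^{\hat\lambda}(P)-x_j^\lambda(P)\big|\le\varepsilon.$$

For every $K$-sparse population, this takes $\mathrm{poly}(N,1/\varepsilon,\log(1/\xi))\,K^{O(\log K)}$ time and customers. It uses only assortments of size $O(\log K)$. By (1), the resulting model is accurate on all assortments.

The next theorem shows which features of these results can be removed, and at what price. Write $\operatorname{Mob}$ for the Möbius function of a finite lattice and $\hat0$ for its least element.

**Theorem 4.**

1. *Let $K=2^k$ with $1\le k\le N-2$. Consider a procedure that determines all choice probabilities of every $K$-sparse model with error below $1/(2K)$. Even with exact data, it must use assortments with at least $k+1$ products other than $0$. If its assortments are fixed in advance, it needs at least $\binom{N-2}{k}$ of them.*
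2. *Let $\mathcal L$ be a lattice with $K\ge2$ elements, let $Z=\sum_{u\in\mathcal L}|\operatorname{Mob}(\hat0,u)|$, and let $N=K+2$. Consider an adaptive procedure that, for every $K$-sparse model, estimates the prefix masses with total error below $1/2$ with probability at least $2/3$. It needs a budget of at least $Z/3$ customers.*

By part 1, the assortment size in Theorem 3 is optimal up to a factor of two and an additive constant. Part 1 also shows that the polynomial data bound in Corollary 1(2) requires adaptivity.

By part 2, a polynomial version of Theorem 3 would bound the Möbius function of every lattice by a polynomial in its size. Determining the largest such Möbius function is a problem posed by Stanley (2012, exercises to Chapter 3); see also Ziegler (1991). We know of no polynomial bound.

## 6. Conclusion and Potential Future Directions

For a seller who can experiment, sparsity alone makes it possible to locate the customer types, up to a short list of prefixes, in polynomial time from noisy sales. Signatures, generic weights and random rankings are unnecessary. Once the lists are known, fitting a model and certifying its predictions are small linear problems.

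Two gaps remain. We can predict all assortments at once with polynomial data, or in quasi-polynomial time, but we have not done so in polynomial time. We also leave open whether the prefix masses can be recovered from polynomially many customers. Separately, we have not optimized the exponents in our bounds, and the practical performance of the screening statistic remains to be studied.

## Appendix

## A. Proofs for Section 3

### A.1. Proof of Lemma 1

Start with the whole family. While it has more than one member, choose a product on which its members disagree, and keep the smaller of the two resulting subfamilies. After at most $\log_2m$ choices, one set remains. Call it $a_1$, and let $Q_1$ be the cell defined by these choices. Remove $a_1$ from the original family and repeat. ∎

### A.2. The Determinant Bound

Call a matrix *unitriangular* if it is lower triangular with ones on the diagonal. By Lemma 1, the matrix with columns $\phi(a_1),\dots,\phi(a_m)$ is unitriangular. So is each of its principal submatrices.

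For positive definite $H$ and nonzero $v$, the Cauchy–Schwarz inequality gives
$$\frac1{v^\top H^{-1}v}=\min\{c^\top Hc:\ c^\top v=1\}.\tag{4}$$

**Lemma 2.** *Let $V$ be an $m\times m$ unitriangular matrix with columns $v_1,\dots,v_m$, and let $\tau\in(0,1]$. Let $G=G'+G''$, where $G'$ and $G''$ are positive semidefinite, $\operatorname{rank}G'\le K$, and*
$$G_{ii}\le1,\qquad G''_{ii}\le\tau^2/8\qquad\text{for all }i.$$
*If $0\prec H\preceq G+\frac3{16}\tau^2I$, then fewer than $2K$ indices $l$ satisfy $v_l^\top H^{-1}v_l<1/\tau$.*

**Proof.** Suppose that $U$ is a set of $2K$ such indices. A subscript $U$ denotes restriction to these indices.

Restricting the minimum in (4) to vectors supported on $U$ can only increase it. Hence, for $l\in U$,
$$(v_l)_U^\top(H_U)^{-1}(v_l)_U\le v_l^\top H^{-1}v_l<1/\tau.$$
The quantities on the left are the diagonal entries of the positive definite matrix $V_U^\top(H_U)^{-1}V_U$. Since $\det V_U=1$, that matrix has determinant $1/\det H_U$. Hadamard's inequality bounds this determinant by the product of the diagonal entries, so
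$$\det H_U>\tau^{2K}.\tag{5}$$

On the other hand, the $K$ largest eigenvalues of $G_U$ sum to at most $\operatorname{tr}G_U\le2K$. The sum of the $K$ smallest is the minimum trace of $G_U$ compressed to a $K$-dimensional subspace. The kernel of $G'_U$ contains such a subspace, so this sum is at most $\operatorname{tr}G''_U\le K\tau^2/4$.

Apply the arithmetic–geometric mean inequality to each group of eigenvalues:
$$\det H_U\le\Big(2+\frac{3\tau^2}{16}\Big)^K\Big(\frac{\tau^2}4+\frac{3\tau^2}{16}\Big)^K\le\Big(\frac{245}{256}\tau^2\Big)^K.$$
This contradicts (5). ∎

### A.3. Proof of Theorem 1

*Resources.* There are at most $N^2$ stages, and each has $m<4K$ candidates. A nonempty cell $Q_i\cap Q_l$ has order at most $2\log_2m$. Formula (2) for it has at most $m^2$ terms. Each term involves at most $2\log_2m+1\le2\log_2K+5$ products other than $0$. A stage therefore needs at most $m^4\le256K^4$ estimates and one matrix inversion.

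*Comparison with a consistent model.* Fix a stage, with product $j$ and $E=\{i_1,\dots,i_t\}$. For any prefix $P$, put $\phi(P)=(\mathbf 1[P\in Q_i])_{i\le m}$. This vector depends only on $P\cap E$. For a consistent model $\mu$, define
$$G^\mu=\sum_Px_j^\mu(P)\,\phi(P)\phi(P)^\top.\tag{6}$$
The sum runs over all prefixes, including those discarded at earlier stages. The $(i,l)$ entry of $G^\mu$ is $x_j^\mu(Q_i\cap Q_l)$.

Each entry of $\hat G-G^\mu$ has absolute value at most $m^2\delta$. Its operator norm is therefore at most $m^3\delta\le\tau^2/16$, and
$$G^\mu+\frac{\tau^2}{16}I\ \preceq\ H\ \preceq\ G^\mu+\frac{3\tau^2}{16}I.\tag{7}$$

*Part 1.* Let $\mu$ be consistent and $(K,\tau^2/8)$-narrow. By (7), $H$ is positive definite. Split (6) into the contribution $G'$ of the $K$ main prefixes and the remainder $G''$. The vectors $\phi(P)$ have entries in $\{0,1\}$, so the hypotheses of Lemma 2 hold. Fewer than $2K$ candidates survive, and the algorithm does not reject.

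*Part 2.* Let $\mu$ be any consistent model. For a candidate $a$, put $w(a)=x_j^\mu\{P:P\cap E=a\}$. By (6) and (7), every $c$ with $c^\top\phi(a)=1$ satisfies
$$w(a)\le c^\top G^\mu c\le c^\top Hc.$$
By (4), $w(a)\le r(a)$. Every discarded candidate thus has mass at most $\tau$.

If $P\notin L_j$, consider the first stage after which $P\cap E$ is absent from the list. At that stage it was a candidate and was discarded. Hence $x_j^\mu(P)\le\tau$.

At most $4KN^2$ candidates are discarded in all, so
$$\sum_j\sum_{P\notin L_j}x_j^\mu(P)\le4KN^2\tau.$$
The left side is the expected number of unlisted steps in a ranking drawn from $\mu$. It bounds the probability that there is at least one. ∎

## B. Proofs for Section 4

Put $\beta=4KN^2\tau$, which is less than one in Theorems 2 and 3. For a consistent model $\mu$, let $\mu_\circ$ be $\mu$ conditioned on having only listed steps. By Theorem 1, $\mu$ and $\mu_\circ$ are within total variation distance $\beta$. The prefix masses of $\mu_\circ$ form a unit flow in the network of Section 4.

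Conversely, a unit flow decomposes in polynomial time into at most $2KN$ paths. Complete each path arbitrarily below the no-purchase option. The result is a model whose prefix masses equal the given flow.

### B.1. Proof of Theorem 2

For $j\in\mathcal M$, define
$$v_{j,\mathcal M}=\big(\mathbf 1[P\cap\mathcal M=\emptyset]\big)_{P\in L_j}.$$
By (1), a model $\nu$ with only listed steps has $\nu^j(\mathcal M)=\langle v_{j,\mathcal M},x_j^\nu\rangle$.

*The procedure.* For each $j$, maintain a linearly independent set $B_j$ of these vectors, initially empty. Let the initial $\hat\lambda$ come from any unit flow.

A query $\mathcal M$ *passes* if, for every $j\in\mathcal M$, the vector $v_{j,\mathcal M}$ is a combination of $B_j$ with coefficients in $[-2,2]$. In that case nothing changes. Otherwise, do the following.

1. Estimate $\lambda^j(\mathcal M)$ with tolerance $\beta$ for every $j\in\mathcal M$.
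2. Update $B_j$ for each $j$ at which the check failed. If $v_{j,\mathcal M}$ is outside the span of $B_j$, add it. If it is in the span, exchange it for a member whose coefficient exceeds $2$ in absolute value.
3. Find a unit flow that matches, within $2\beta$, all estimates obtained in step 1 so far. Decompose it to obtain $\hat\lambda$.

The flow of $\lambda_\circ$ is feasible in step 3. After these steps, $\mathcal M$ passes.

*Accuracy.* Let $\mu$ be consistent. Every $b\in B_j$ comes from a tested assortment. On that assortment, both $\hat\lambda$ and $\mu_\circ$ are within $2\beta$ of the estimate. Hence
$$\big|\langle b,\,x_j^{\hat\lambda}-x_j^{\mu_\circ}\rangle\big|\le4\beta.$$
Since $|B_j|<2K$, a passing query satisfies
$$|\hat\lambda^j(\mathcal M)-\mu^j(\mathcal M)|\le2K\cdot2\cdot4\beta+\beta\le17K\beta.$$
Summing over $j$ gives at most $17KN\beta=\varepsilon$.

*Number of tests.* Let $m=|L_j|\ge1$; an empty list causes no updates. The members of $B_j$ are independent vectors in $\{0,1\}^m$. Their Gram determinant is a positive integer, and each has length at most $\sqrt m$. The volume they span therefore lies in $[1,m^{m/2}]$.

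An exchange more than doubles this volume. There are at most $m$ additions, each followed by at most $(m/2)\log_2m$ exchanges. Thus $B_j$ changes at most $m+(m^2/2)\log_2m\le m^3<8K^3$ times. Every test changes some $B_j$, which proves part 2. ∎

### B.2. Proof of Corollary 1

The number of estimates is polynomially bounded. Choose the sample sizes of Section 2.2, so that $\lambda$ is consistent with probability at least $1-\xi$.

For part 1, draw queries from the given distribution until $\lceil\alpha^{-1}\ln(9NK^3/\xi)\rceil$ consecutive queries pass without a test. The procedure goes through at most $8NK^3+1$ states. A state whose failure probability exceeds $\alpha$ produces such a run with probability at most $\xi/(9NK^3)$. A union bound proves the claim.

For part 2, fix $j\in\mathcal M$ and let $J=\{P\in L_j:P\cap\mathcal M=\emptyset\}$. The assortment
$$\mathcal M_J=\mathcal N\setminus\bigcup_{P\in J}P$$
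contains $\mathcal M$ and is disjoint from every member of $J$. Hence $v_{j,\mathcal M_J}=v_{j,\mathcal M}$.

It therefore suffices to query the at most $N4^K$ assortments $\mathcal M_J$, for $j\in\mathcal N$ and $J\subseteq L_j$. Repeat the sweep until none causes a test. This takes at most $8NK^3+1$ sweeps, after which every assortment passes. ∎

### B.3. Proof of Proposition 1

Consider one component, with dispersion $\psi\le\varphi$. Its normalizing constant on $n$ products is
$$Z_n=\prod_{i=1}^n(1+\psi+\dots+\psi^{i-1}).$$
Fix $j$ and $P$. They define three ordered blocks: $P$, then $\{j\}$, then the remaining products. Let $c(P)$ count the pairs in different blocks whose order disagrees with the central ranking. Summing over the orders within the blocks gives
$$x_j(P)=\psi^{c(P)}\frac{Z_{|P|}Z_{N-1-|P|}}{Z_N}\le\varphi^{c(P)}.$$
The inequality holds because the factors of $Z_n$ are nondecreasing and at least one.

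Consider the products that precede $j$ in the central ranking but are not in $P$. Let $d_1<\dots<d_s$ be their distances from $j$ in that ranking. The $i$th of them is inverted with $j$, and with the $d_i-i$ members of $P$ lying between it and $j$. The numbers $d_i-i+1$ are positive and nondecreasing. They form an integer partition $\pi$, which determines these products.

In the same way, the members of $P$ that follow $j$ in the central ranking are encoded by a partition $\pi'$. The pair $(\pi,\pi')$ determines $P$, and $c(P)\ge|\pi|+|\pi'|$, where $|\pi|$ is the sum of the parts. Euler's product formula gives
$$\sum_Px_j(P)^{1/6}\le\Big(\sum_\pi\varphi^{|\pi|/6}\Big)^2=C.$$

For a mixture of $k$ components, subadditivity of $t\mapsto t^{1/6}$ bounds the same sum by $kC$. Every mass outside the $K$ largest is then at most $(kC/K)^6$. These masses sum to at most $(kC/K)^5\cdot kC$. ∎

## C. Proofs for Section 5

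### C.1. Proof of Theorem 3

**Lemma 3.** *Let $V\in\{0,1\}^{m\times m}$ be unitriangular, let $\Delta\in\mathbb R^m$, and let $\theta>0$. If every entry of $V\operatorname{diag}(\Delta)V^\top$ has absolute value at most $\theta$, then*
$$\|\Delta\|_\infty\le\theta\,m^{\frac32(1+\ln m)}.$$

**Proof.** Let $d_1\ge\dots\ge d_s$ be the values $|\Delta_i|$ that exceed $\theta$. We may assume $s\ge1$. Set $d_{s+1}=\theta$.

For $u\le s$, let $U$ index the $u$ largest values. Each index outside $U$ contributes at most $d_{u+1}$ to any entry of $V\operatorname{diag}(\Delta)V^\top$. The entries of $V_U\operatorname{diag}(\Delta_U)V_U^\top$ therefore have absolute value at most
$$\theta+(m-u)d_{u+1}\le m\,d_{u+1}.$$
The determinant of this matrix has absolute value $d_1\cdots d_u$. Hadamard's inequality gives
$$(d_1\cdots d_u)^{1/u}\le m^{3/2}d_{u+1}.$$

Put $g_u=u^{-1}\sum_{i\le u}\ln d_i$ and $A=\frac32\ln m$. Then $\ln d_{u+1}\ge g_u-A$. For $u<s$ this implies $g_{u+1}\ge g_u-A/(u+1)$. For $u=s$ it says $g_s\le\ln\theta+A$. Therefore
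$$\ln d_1=g_1\le\ln\theta+A\sum_{u=1}^s\frac1u\le\ln\theta+A(1+\ln m).\qquad∎$$

We now prove the theorem. For each nonempty $L_j$, keep the cells assigned to its members at the last screening stage, together with the corresponding entries of $\hat G$. Each entry is within $(4K)^2\delta\le\beta$ of its value under $\lambda$. That value is the probability of an event, so the entry is within $2\beta$ of its value under $\lambda_\circ$.

Find a unit flow that matches all these entries within $2\beta$, and let $\hat\lambda$ be the resulting model. The flow of $\lambda_\circ$ shows that one exists.

For each $j$, the vector $\Delta=x_j^{\hat\lambda}-x_j^{\lambda_\circ}$ is supported on $L_j$ and satisfies Lemma 3 with $\theta=4\beta$. Its entries therefore have absolute value at most $4\beta\kappa$. Also, $\|x_j^{\lambda_\circ}-x_j^\lambda\|_1\le2\beta$. The total error is at most
$$N(2K\cdot4\beta\kappa+2\beta)\le10KN\kappa\beta=\varepsilon.\qquad∎$$

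### C.2. Proof of Theorem 4

Both parts use one construction. Write $*$ for product $N-1$. Take distinct sets $P_1,\dots,P_K\subseteq\{1,\dots,N-2\}$ and real numbers $w_l$ with $\sum_l|w_l|=1$.

For each $l$, fix an order of $P_l$ and define two rankings that begin with it. One continues with $*$ and then $0$. The other continues immediately with $0$. Model $\lambda_+$ gives weight $|w_l|$ to the first ranking if $w_l>0$, and to the second otherwise. Model $\lambda_-$ makes the opposite choice. Both models are $K$-sparse.

The two models can differ only on assortments containing $*$, and only in the probabilities of choosing $*$ and $0$. On such an assortment,
$$\lambda_+^*(\mathcal M)-\lambda_-^*(\mathcal M)=\sum_{l:\,P_l\cap\mathcal M=\emptyset}w_l.\tag{8}$$
Their prefix masses for product $*$ are at $\ell_1$ distance one.

*Part 1.* Fix a $k$-subset $I$ of $\{1,\dots,N-2\}$, and let $D$ be its complement in that set. Use the sets $D\cup A$ for $A\subseteq I$, with weights $(-1)^{|A|}/K$.

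The sum in (8) vanishes unless $\mathcal M\cap D=\emptyset$ and $I\subseteq\mathcal M$. The two models therefore agree on every assortment except $I\cup\{0,*\}$, where they differ by $1/K$. A procedure that succeeds on both must offer that assortment. A design fixed in advance must contain it for every $I$.

*Part 2.* Identify $\mathcal L$ with the products $1,\dots,N-2$. For $u\in\mathcal L$, put
$$P_u=\{i\in\mathcal L:\ u\not\le i\},\qquad w_u=\operatorname{Mob}(\hat0,u)/Z.$$
These sets are distinct. Let $z$ be the meet of $\mathcal M\cap\mathcal L$, taken to be the top element when this set is empty. Then $P_u\cap\mathcal M=\emptyset$ exactly when $u\le z$. By the defining recursion of the Möbius function, (8) equals $\mathbf 1[z=\hat0]/Z$.

On every assortment, the two choice distributions are thus within total variation distance $1/Z$. Coupling customer by customer, the transcripts of any adaptive procedure with $T$ customers are within distance $T/Z$.

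An estimate with total error below $1/2$ identifies which model generated the data. Success with probability $2/3$ under both models therefore requires $T/Z\ge1/3$. ∎
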